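# Which Optimizer Does Flow Matching Learn from Unpaired Checkpoints?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-marginal flow matching has been proposed as a model of neural network training: one records the distribution of the weights at several times and fits a flow through the records. Its consistency guarantee pairs consecutive checkpoints by optimal transport, whereas the algorithm draws them independently. We determine what the independent version learns as the checkpoint spacing $h$ tends to zero. Its action gap diverges like $h^{-2}$, yet its iterates converge at rate $h^2$ to the flow of an explicit vector field. This field is in general not that of gradient descent. Within a broad class of smooth densities in dimension at least two, we prove that it is a gradient for every loss, in some Riemannian metric, exactly when the weight distribution is Gaussian. It is the negative gradient of every loss exactly when that Gaussian is isotropic. Even from an isotropic start, generic losses produce curl immediately. On underdetermined least squares with standard initializations, the generated weights can circulate among the minimizers forever, although their distribution is correct at every checkpoint.

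## 1 Introduction

Flow matching (Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023; Liu et al., 2023) learns a transport between two distributions by regression. Saragih et al. (2025) apply its multi-marginal version, MMFM (Rohbeck et al., 2025), to the weights of a network during training. Their aim is to use the optimization path as a prior for weight generation. In support, their Theorem 2 states that the MMFM velocity approaches the gradient-flow velocity as checkpoints become dense, when consecutive checkpoints are paired by the transport map. Their algorithm, however, draws each checkpoint independently from its marginal.

This raises a question: **if the checkpoints are unpaired and arbitrarily dense, which optimizer has been learned?** Between two nearly identical checkpoints, the regression target joins two unrelated networks in a very short time, so the velocity blows up. One might expect either that no limit exists or that the large motions cancel and leave gradient descent. Both expectations are wrong.

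Our contributions are: **(1)** a second-order convergence theorem identifying the limiting dynamics; **(2)** a rigidity theorem showing that these dynamics have a gradient structure, in any Riemannian metric, only at Gaussian distributions; **(3)** a formula for the curl created from an isotropic Gaussian start, which implies that every initialization in our class fails for generic losses; and **(4)** an analysis of least squares, where the learned optimizer can fail to converge. We work with population marginals, exact regression and deterministic gradient flow. Sampling and approximation errors are outside our scope.

## 2 Background & Related Work

**Weight distributions.** We call a probability density $p=e^{-U}$ on $\mathbb R^d$ *regular* if $U$ is smooth, each derivative of $U$ of order at least two is bounded, and for some $\alpha>0$, $\beta\ge0$,
$$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\alpha|x-y|^2-\beta\qquad\text{for all }x,y.\tag{R}$$
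Log-concavity is not required. Every compactly supported law convolved with a nondegenerate Gaussian is regular. This covers the Kaiming normal initialization (He et al., 2015) and the Kaiming uniform one after arbitrarily slight smoothing.

A loss $L$ is *admissible* if it is a polynomial of degree at most two plus a function in $C_c^\infty$. Any smooth loss agrees with an admissible one on a prescribed ball. Let $\phi_t$ be the flow of $-\nabla L$ and $p_t=(\phi_t)_\#p_0$. With $\Delta_pL=\Delta L-\nabla U\cdot\nabla L$, the continuity equation reads $\partial_t\log p_t=\Delta_{p_t}L$.

**MMFM with independent checkpoints.** For times $a,b$, take independent $X_0\sim p_a$, $X_1\sim p_b$ and $\xi\sim\mathcal N(0,I)$. For a noise level $\sigma$, put
$$\delta=X_1-X_0,\qquad Y_s=X_0+s\delta+\sigma\xi,\qquad u_s^{a,b}(z)=\mathbb E[\delta\mid Y_s=z].\tag{1}$$
Let $\Phi_s^{a,b}$ be the flow of $u^{a,b}$, and let $R_{a,b}=\Phi_1^{a,b}$. On a grid $0=t_0<\dots<t_K=T$ with largest step $h$, the minimizer of the MMFM objective is (1) on each interval, after rescaling time. The weights generated from $x$ are therefore
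$$\hat x_0=x,\qquad \hat x_{k+1}=R_{t_k,t_{k+1}}(\hat x_k).$$
When $\sigma=0$, the flow $\Phi_s^{a,b}$ pushes $p_a$ to the law of $Y_s$ (Liu et al., 2023), so every checkpoint marginal is matched exactly.

**A single flow matching step.** Hertrich et al. (2025) prove affine equivariance of the step. Mena et al. (2025) study its regularity and linearize it by variation of constants for statistical purposes. Their Proposition 1 shows that, for $\sigma=0$, the map from $\mathcal N(m_0,\Sigma_0)$ to $\mathcal N(m_1,\Sigma_1)$ is
$$x\mapsto m_1+\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^{1/2}\Sigma_0^{-1/2}(x-m_0).\tag{2}$$
It is optimal only for commuting covariances. From a standard Gaussian source, the step is the map of Kim and Milman (2012), who related its optimality to commuting Hessians. Tanana (2017) and Lavenant and Santambrogio (2022) showed that heat-flow maps need not be optimal.

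**Curl in flow matching.** Closest to our Theorem 2, Liu, Olszewski and Xu (2026) characterize isotropic Gaussian sources by the instantaneous field $u_s$ being curl-free for all two-point targets. That criterion does not decide our question. We need the net displacement of a whole step, in which the leading-order motion cancels, and we allow an arbitrary metric. Nguyen and Malysheva (2026) prove that flow matching with exact optimal couplings returns no circulation, and they report large circulation errors for independent couplings in experiments. To our knowledge, the dense-checkpoint limit for independent couplings has not been identified before.

## 3 The Dense-Checkpoint Limit

All proofs are in App. A. We write $\operatorname{curl}v=Dv-Dv^\top$.

### 3.1 The limiting field

For regular $p$, let $\Phi_s$ be the flow of (1) from $p$ *to itself*, with $\sigma=0$. Define
$$\mathcal A_pf(x)=\int_0^1\big(D\Phi_s(x)\big)^{-1}\operatorname{Cov}\big(\delta,f(X_1)\mid Y_s=\Phi_s(x)\big)\,ds.\tag{3}$$
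Like the operator of Bogovskiĭ (1979), $\mathcal A_p$ solves a divergence equation by averaging over segments. Here the average is taken in the frame that moves with $\Phi_s$.

> **Theorem 1.** Let $p_0$ be regular and $L$ admissible. The field
> $$w_t=\mathcal A_{p_t}[\Delta_{p_t}L]\tag{4}$$
> is smooth with at most linear growth, and its flow $\bar\phi_t$ pushes $p_0$ to $p_t$. For every $T$ and compact $B$ there is $C$ such that, for all sufficiently small $h$ and all $\sigma\in[0,1]$,
> $$\max_k\,\sup_{x\in B}|\hat x_k-\bar\phi_{t_k}(x)|\le C(h^2+\sigma^2).\tag{5}$$
> On uniform grids with $\sigma=0$, let $AG_h$ be the action gap (Neklyudov et al., 2023), that is, half the time integral of the mean squared difference between the MMFM velocity and $-\nabla L$. Then
> $$\liminf_{h\to0}h^2AG_h\ge\Big(1-\frac\pi4\Big)\int_0^T\operatorname{tr}\operatorname{Cov}(p_t)\,dt.\tag{6}$$

Within each interval the generated weights move a distance of order one and then almost retrace their path. The field $w_t$ is what remains. Since $w_t$ and $-\nabla L$ generate the same marginals,
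$$\nabla\cdot\big(p_t(w_t+\nabla L)\big)=0.$$
For $d=1$ this forces $w_t=-L'$. In higher dimension there is room for circulation, which no comparison of marginals can detect.

### 3.2 When is the limit a gradient?

A field $v$ is a gradient for a Riemannian metric $G(x)$ if $Gv$ is curl-free. We allow any smooth metric, even one chosen with knowledge of $p$.

> **Theorem 2.** Let $d\ge2$, let $p$ be regular, and let $G$ be a smooth Riemannian metric on $\mathbb R^d$. The following are equivalent.
>
> (a) $G\,\mathcal A_p[\Delta_p\ell]$ is curl-free for every $\ell\in C_c^\infty$.
>
> (b) $p$ is Gaussian and $G$ is a constant multiple of its inverse covariance.
>
> Moreover, $w_0=-\nabla L$ for every admissible $L$ if and only if $p_0$ is an isotropic Gaussian.

At a Gaussian, MMFM thus follows the covariance-preconditioned geometry used in ensemble Kalman sampling (Garbuno-Inigo et al., 2020). At any other regular density, no single metric makes its velocities gradients.

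The theorem also applies to ordinary two-marginal flow matching. Take $\sigma=0$ and $X\sim p_0$. The field $w_0+\nabla L$ is orthogonal to $\nabla L$ in $L^2(p_0)$, and $W_2^2(p_0,p_t)\le t^2\|\nabla L\|^2+o(t^2)$. Fatou's lemma gives, for nonconstant $L$,
$$\liminf_{t\downarrow0}\frac{\mathbb E|R_{0,t}(X)-X|^2}{W_2^2(p_0,p_t)}\ge1+\frac{\|w_0+\nabla L\|^2}{\|\nabla L\|^2}.$$
Hence every regular source in $d\ge2$ other than an isotropic Gaussian has arbitrarily close targets for which flow matching is suboptimal by a fixed factor.

An isotropic Gaussian start is correct at time zero, but training deforms it. Let $\mathcal M_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}\,\xi)$ be the Mehler operator.

> **Theorem 3.** (i) If $p_0=\mathcal N(0,I)$ and $L$ is admissible, then $\operatorname{curl}w_t=t\,\Omega_L+O(t^2)$ locally uniformly, where
> $$\Omega_L=2\int_0^1\big[\partial_r\nabla^2\mathcal M_rL,\ \nabla^2\mathcal M_rL\big]\,dr\tag{7}$$
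> and the bracket is the matrix commutator.
>
> (ii) For $d\ge2$ and every regular $p_0$, there is $\ell\in C_c^\infty$ with the following property. For every admissible $L$ and all but at most two $\epsilon\in\mathbb R$, the limiting field of the loss $L+\epsilon\ell$ has nonzero curl at all sufficiently small $t>0$.

For the two-parameter linear network with loss $\frac12(x_1x_2-1)^2$, formula (7) gives $\Omega_{12}=\frac23(x_1^2-x_2^2)$.

## 4 Least Squares with Standard Initializations

Let $L(x)=\frac12|\mathsf Xx-y|^2$ and $H=\mathsf X^\top\mathsf X$. Let $P$ be the orthogonal projection onto $\ker H$. Gradient flow from $x$ converges to $\phi_\infty(x)=x_*+Px$, where $x_*$ is the minimizer of least norm. In this section $\sigma=0$ and $t_k=kh$ for all $k\ge0$. Set
$$Q_h=\phi_{-h}\circ R_{0,h},\qquad J=w_0+\nabla L,$$
and write $e^{tJ}$ for the flow of $J$.

> **Theorem 4.** (i) For every regular $p_0$, the maps $Q_h$ and $e^{tJ}$ preserve $p_0$, and
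> $$\hat x_k=\phi_{kh}(Q_h^kx),\qquad\bar\phi_t=\phi_t\circ e^{tJ}.$$
> For almost every $x$, each of these trajectories either converges to $\phi_\infty(x)$ or has no limit. The first has no limit for almost every $x$ with $PQ_hx\ne Px$, and the second for almost every $x$ with $PJ(x)\ne0$.
>
> (ii) If $p_0=\mathcal N(0,\Sigma)$, then $J$ is the linear field $\frac12(H-\Sigma H\Sigma^{-1})$. If $\Sigma$ preserves $\ker H$, all trajectories converge to $\phi_\infty(x)$. Otherwise almost none converges. Both statements hold for every $h>0$ and for the limit flow.
>
> (iii) If in addition $\operatorname{ran}H\cap\Sigma\operatorname{ran}H=\{0\}$ and $n=\operatorname{rank}H$, then for $X\sim p_0$,
> $$2n\lambda_{\min}(\Sigma)\le\lim_{T\to\infty}\frac1T\int_0^T\mathbb E|\bar\phi_t(X)-\phi_t(X)|^2dt\le2n\lambda_{\max}(\Sigma).$$

**Kaiming normal.** Consider a linearized two-layer network with $n$ data points and $\mathsf X=[\mathsf X_1\ \mathsf X_2]$, where both blocks have rank $n$. Give the layers different variances $a_1^2\ne a_2^2$, as different fan-ins do. Then (iii) applies, because $\mathsf X^\top v=\Sigma\mathsf X^\top v'$ forces $v=a_1^2v'=a_2^2v'$.

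The loss of the generated weights has exactly the correct distribution and decays exponentially. The weights nevertheless keep moving along the set of interpolating solutions. Their long-run error does not vanish as $a_1-a_2\to0$. For $L=\frac12(x_1+x_2)^2$, the angular frequency of this motion is $\frac12|a_1/a_2-a_2/a_1|$.

**Kaiming uniform.** With uniform entries, even equal variances do not help.

> **Proposition 1.** Let $p_0$ be the law of $(a_1Z_1,\dots,a_dZ_d)$, where $a_i>0$ and the $Z_i$ are i.i.d. with an even regular density $\varrho$. There are constants $\theta_1,\theta_2$, depending only on $\varrho$, such that every quadratic loss with Hessian $H$ satisfies
> $$Dw_0(0)_{ii}=-H_{ii},\qquad Dw_0(0)_{ij}=-\Big(\theta_1+\theta_2\frac{a_i^2}{a_j^2}\Big)H_{ij}\quad(i\ne j).\tag{8}$$
> For Gaussian $\varrho$, $\theta_1=\theta_2=\frac12$. For $\varrho=\mathrm{Unif}[-1,1]*\mathcal N(0,\varepsilon^2)$, $(\theta_1,\theta_2)\to(0,\frac13)$ as $\varepsilon\to0$.

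At the centre of a uniform initialization with equal scales, MMFM therefore sees only **one third** of each off-diagonal Hessian entry. With equal scales and small $\varepsilon$,
$$P\,DJ(0)=-(1-\theta_1-\theta_2)\,P\operatorname{diag}(H).$$
This matrix is nonzero whenever $\ker H\ne\{0\}$ and $\mathsf X$ has no zero column. By Theorem 4(i), on every such problem the limit flow fails to converge with positive probability. The same holds for all small $h$, since $Q_h=\mathrm{id}+hJ+O(h^2)$.

## 5 Conclusion

Dense unpaired checkpoints do determine an optimizer, namely (4). It reproduces every weight distribution, but it generically differs from gradient descent and need not converge when gradient descent does. When individual trajectories matter, checkpoints should be paired, for example by the run that produced them. Our rigidity proof uses smoothness and Gaussian-type tails, and the infinite-horizon results assume $\sigma=0$. We leave open the corresponding limits for spline interpolants and for minibatch optimal transport with fixed batch size.

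## References

- M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- M. E. Bogovskiĭ. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.* 20, 1979.
- A. Garbuno-Inigo, F. Hoffmann, W. Li and A. Stuart. Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler. *SIAM J. Appl. Dyn. Syst.* 19, 2020.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration.* Springer, 2006.
- K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. ICCV, 2015.
- J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
- H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133, 2022.
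- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast. ICLR, 2023.
- Z. Liu, J. Olszewski and J. Xu. Potential flow, stress, and straightness in flow matching. arXiv:2611.18343, 2026.
- G. Mena, A. Kuchibhotla and L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193, 2025.
- K. Neklyudov, R. Brekelmans, D. Severo and A. Makhzani. Action matching. ICML, 2023.
- N. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.
- M. Rohbeck et al. Modeling complex system dynamics with flow matching across time and conditions. ICLR, 2025.
- D. Saragih, D. Cao and T. Balaji. Flows and diffusions on the neural manifold. arXiv:2507.10623, 2025.
- A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. arXiv:1709.06464, 2017.

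## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Remark.** Exchanging two checkpoints inverts the step between them. MMFM is therefore a symmetric one-step integrator, and the rate $h^2$ comes from the classical fact that such integrators have even order (Hairer et al., 2006).

For $|t|\le T$, the map $\phi_t$ coincides outside a fixed ball with the affine flow of the quadratic part of $L$. Hence $U_t=U_0\circ\phi_{-t}-\log\det D\phi_{-t}$ is regular with uniform constants, and all its $(t,x)$-derivatives grow at most polynomially. The function $f_t=\Delta_{p_t}L$ satisfies $|\nabla f_t(x)|\le C(1+|x|)$.

**Lemma 1.** *For $a,b\in[0,T]$, $s\in[0,1]$ and $|\sigma|\le1$, the field $u$ in (1) is smooth in all its arguments. It satisfies $\partial_bu=\operatorname{Cov}(\delta,f_b(X_1)\mid Y_s=z)$ and*
$$\operatorname{tr}\operatorname{Cov}(\delta\mid Y_s=z)+\|D_zu\|\le C,\qquad|u|+|\partial_bu|\le C(1+|z|).$$

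*Proof.* Given $Y_s=z$, the pair $y=(\delta,\xi)$ has density proportional to $e^{-V}$, where
$$V(y)=U_a(z-\sigma\xi-s\delta)+U_b(z-\sigma\xi+(1-s)\delta)+\tfrac12|\xi|^2.$$
The difference of the first two arguments is $\delta$. So $V$ satisfies (R) and has bounded Hessian, with uniform constants. Also $|\nabla V(0)|\le C(1+|z|)$, so a minimizer $y_*$ satisfies $|y_*|\le C(1+|z|)$.

Integrating (R) over the outer half of the segment from $y_*$ to $y$ gives the lower bound in
$$c|y-y_*|^2-C\le V(y)-V(y_*)\le C|y-y_*|^2.$$
The conditional density is thus at most $Ce^{-c|y-y_*|^2}$. This justifies differentiation under the integral, which gives the formula for $\partial_bu$ and
$$D_zu=-\operatorname{Cov}\big(\delta,\nabla U_a(X_0)+\nabla U_b(X_1)\mid Y_s=z\big).$$
The bounds follow from the same density estimate, the Lipschitz property of $\nabla U_t$, and the growth of $\nabla f_b$. ∎

**Claim:** $R_{b,a}=R_{a,b}^{-1}$ and $R_{a,a}=\mathrm{id}$.

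Exchanging $X_0$ and $X_1$ gives $u^{b,a}_{1-s}=-u_s^{a,b}$, which proves the first identity. If $a=b$, the curves $\Phi_s(x)$ and $\Phi_{1-s}(x)$ solve the same ODE and agree at $s=\frac12$. Hence $\Phi_1=\Phi_0=\mathrm{id}$.

Define $w_t^\sigma=\partial_bR_{t,b}|_{b=t}$. Variation of constants and $D\Phi_1^{t,t}=I$ give
$$w_t^\sigma=\int_0^1(D\Phi_s^{t,t})^{-1}\,\big(\partial_bu_s^{t,b}|_{b=t}\big)\circ\Phi_s^{t,t}\,ds.$$
For $\sigma=0$ this is (4). By Lemma 1, $w^\sigma$ is smooth with linear growth, so it has a global flow $\bar\phi^\sigma_t$. This flow is smooth and even in $\sigma$, so $\bar\phi^\sigma_t=\bar\phi_t+O(\sigma^2)$ locally uniformly.

**Claim:** $E_{a,b}:=(\bar\phi_b^\sigma)^{-1}\circ R_{a,b}\circ\bar\phi_a^\sigma=\mathrm{id}+O(|b-a|^3)$, locally uniformly in $x$ and uniformly in $\sigma$.

We have $E_{a,a}=\mathrm{id}$ and $\partial_bE_{a,b}|_{b=a}=0$. Thus $E_{a,b}=\mathrm{id}+(b-a)^2e_a+O(|b-a|^3)$ for a smooth field $e_a$. The identity $E_{b,a}\circ E_{a,b}=\mathrm{id}$ forces $2e_a=0$, proving the claim.

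Now write
$$\hat x_k=\bar\phi^\sigma_{t_k}\circ E_{t_{k-1},t_k}\circ\dots\circ E_{t_0,t_1}(x).$$
For small $h$, induction shows that the composition of the $E$'s moves $x\in B$ by at most $C\sum_j(t_{j+1}-t_j)^3\le CTh^2$. This proves (5). Taking $\sigma=0$ and refining a grid of $[0,t]$ gives $(\bar\phi_t)_\#p_0=p_t$.

For (6), let $v_t=\operatorname{tr}\operatorname{Cov}(p_t)$. Cauchy–Schwarz against $Y_s-\mathbb EY_s$ gives
$$\mathbb E|u_s^{a,b}(Y_s)|^2\ge\frac{(sv_b-(1-s)v_a)^2}{s^2v_b+(1-s)^2v_a}.$$
The MMFM velocity is $u/h$, while $\nabla L(Y_s)$ is bounded in $L^2$. Sum over the intervals and use
$$\int_0^1\frac{(2s-1)^2}{s^2+(1-s)^2}\,ds=2-\frac\pi2.\qquad∎$$

### A.2 Properties of $\mathcal A_p$

From now on $\sigma=0$.

**Equivariance.** An invertible affine map $\Lambda$ commutes with linear interpolation. Applying $\Lambda$ to both marginals therefore conjugates the flow by $\Lambda$, and
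$$\mathcal A_{\Lambda_\#p}[f\circ\Lambda^{-1}]\circ\Lambda=D\Lambda\;\mathcal A_pf.\tag{9}$$

**Boundedness.** By Lemma 1, the integrand of (3) is at most $C\,\mathbb E[|f(X_1)|^2\mid Y_s=\Phi_s(x)]^{1/2}$. Since $\Phi_s$ pushes $p$ to the law of $Y_s$, the operator $\mathcal A_p$ is bounded on $L^2(p)$. It annihilates constants.

**A change of variables.** Put $s=1/(1+\lambda)$ and $\Psi_\lambda=\Phi_s/s$. Then $Y_s/s=X_1+\lambda X_0$ and $\delta=(Y_s-X_0)/s$. Substitution gives $\Psi_0=\mathrm{id}$ and
$$\partial_\lambda\Psi_\lambda=\mathbb E[X_0\mid X_1+\lambda X_0=\Psi_\lambda],$$
$$\mathcal A_pf=-\int_0^\infty(D\Psi_\lambda)^{-1}\operatorname{Cov}\big(X_0,f(X_1)\mid X_1+\lambda X_0=\Psi_\lambda\big)\,d\lambda.\tag{10}$$

**The Gaussian case.** Let $\gamma=\mathcal N(0,I)$, $c_s=(s^2+(1-s)^2)^{1/2}$ and $r=s/c_s$, so that $\dot r=(1-s)/c_s^3$. Then $\Phi_s(x)=c_sx$. Given $Y_s=c_sx$, the law of $X_1$ is $\mathcal N(rx,(1-r^2)I)$. For smooth $f$ with polynomially bounded derivatives, Gaussian integration by parts yields
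$$c_s^{-1}\operatorname{Cov}(\delta,f(X_1)\mid Y_s=c_sx)=\dot r\,\mathcal M_r\nabla f(x).\tag{11}$$
Hence $\mathcal A_\gamma f=\int_0^1\mathcal M_r\nabla f\,dr$, which is a gradient. The identities $\nabla\mathcal M_r=r\mathcal M_r\nabla$ and $\mathcal M_r\Delta_\gamma=-r\partial_r\mathcal M_r$ give
$$\mathcal M_r\nabla\Delta_\gamma L=-\partial_r\nabla\mathcal M_rL,\qquad\text{so}\qquad\mathcal A_\gamma[\Delta_\gamma L]=-\nabla L.\tag{12}$$

### A.3 Proof of Theorem 2

**Remark.** We apply $\mathcal A_p$ to a rapidly oscillating function and expand to three orders. The first order makes $G$ conformally flat, the second fixes the covariance, and the third forces $\nabla^2U$ to be constant.

The implication (b)⇒(a) follows from (9) and (11). The final sentence of the theorem follows from the equivalence with $G=I$, together with (9) and (12). It remains to prove (a)⇒(b), so assume (a).

**Claim:** $G\mathcal A_pf$ is curl-free in distributions for every $f\in L^2(p)$.

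By boundedness, it suffices to show that $\Delta_pC_c^\infty$ and the constants span a dense subspace. If $q\in L^2(p)$ is orthogonal to $\Delta_pC_c^\infty$, then $\Delta_pq=0$, and $q$ is smooth by elliptic regularity. For standard cutoffs $\zeta_R$, testing against $\zeta_R^2q$ gives
$$\int\zeta_R^2|\nabla q|^2p\le4\int q^2|\nabla\zeta_R|^2p\to0.$$
So $q$ is constant, proving the claim.

The property in the claim is affine invariant by (9). We may therefore assume that $Z\sim p$ has mean zero and that $G(0)=I$. Let $\Sigma=\operatorname{Cov}Z$. At a point $x$, write
$$g=\nabla U(x),\quad\bar g=\Sigma g,\quad S=\nabla^2U(x),\quad A=gg^\top-S.$$
For symmetric $M$ put $m[M]=\mathbb E[Z\,Z^\top MZ]$, and abbreviate $m=m[A]$.

The function $\hat p(\eta)=\mathbb Ee^{-i\eta\cdot Z}$ is Schwartz. For $\eta\ne0$ define
$$F_0(\eta)=\int_0^\infty\frac{\hat p(\tau\eta)-e^{-\tau}}\tau\,d\tau,\qquad F_k(\eta)=\int_0^\infty\tau^{k-1}\hat p(\tau\eta)\,d\tau\quad(k\ge1).$$
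These functions are smooth. For $k\ge1$, $F_k$ is homogeneous of degree $-k$, and $\eta\cdot\nabla F_0=-1$. For $j+k\ge1$,
$$\nabla^jF_k(\eta)=\int_0^\infty\tau^{j+k-1}(\nabla^j\hat p)(\tau\eta)\,d\tau.\tag{13}$$

**Lemma 2.** *Let $|\omega|=1$ and $f_N(x)=e^{iN\omega\cdot x}$. As $N\to\infty$, locally uniformly in $x$,*
$$\mathcal A_pf_N=-f_N\big(N^{-1}B_0+N^{-2}B_1+N^{-3}B_2+O(N^{-4})\big).$$
*With the $F_k$ and their derivatives evaluated at $\omega$, the coefficients are*
$$B_0=i\nabla F_0,\qquad B_1=-\nabla^2F_0\,g-F_2\bar g-\tfrac12(\omega\cdot\bar g)\nabla F_2,$$
$$\begin{aligned}B_2={}&-\tfrac i2\nabla(A:\nabla^2F_0)-\tfrac i2\operatorname{tr}(A\Sigma)\nabla F_2-i(g\cdot\nabla F_2)\bar g-\tfrac12F_3m\\&-\tfrac i2(\omega\cdot\bar g)(\nabla^2F_2\,g+F_4\bar g)-\tfrac16(\omega\cdot m)\nabla F_3-\tfrac i8(\omega\cdot\bar g)^2\nabla F_4-\tfrac i2\Sigma S\nabla F_2.\end{aligned}$$
*All gradients in these formulas act on the frequency variable.*

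*Proof.* For $s\le\frac12$, we have $X_1=z+(1-s)\delta$. The conditional density of $\delta$ is Schwartz, uniformly for bounded $z$. This part of (3) therefore decays faster than every power of $N$.

By (10), the remaining part is $-f_N(x)\int_0^1\Gamma(\lambda,N\lambda\omega)\,d\lambda$, where
$$\Gamma(\lambda,\eta)=(D\Psi_\lambda)^{-1}\,e^{i\eta\cdot(\Psi_\lambda-x)/\lambda}\;\mathbb E_\lambda\big[(Z-\mathbb E_\lambda Z)e^{-i\eta\cdot Z}\big].$$
Here $\mathbb E_\lambda$ refers to the density proportional to $p(\zeta)p(\Psi_\lambda(x)-\lambda\zeta)$. This density and its $\lambda$-derivatives are Schwartz in $\zeta$, uniformly for $\lambda\in[0,1]$ and bounded $x$. The $\lambda$-derivatives of the phase factor grow polynomially in $\eta$. Taylor's theorem gives
$$\Gamma=\Gamma_0+\lambda\Gamma_1+\lambda^2\Gamma_2+O\big(\lambda^3(1+|\eta|)^{-5}\big),$$
with each $\Gamma_j$ Schwartz. The substitution $\tau=N\lambda$ proves the expansion, with $B_j=\int_0^\infty\tau^j\Gamma_j(\tau\omega)\,d\tau$.

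We now compute the $\Gamma_j$. Relative to $p$, the density proportional to $p(\zeta)p(x-\lambda\zeta)$ is
$$1+\lambda g\cdot\zeta+\tfrac{\lambda^2}2\big(\zeta^\top A\zeta-\operatorname{tr}A\Sigma\big)+O(\lambda^3).$$
Its mean is $\lambda\bar g+\frac{\lambda^2}2m+O(\lambda^3)$. The ODE for $\Psi_\lambda$ then gives
$$\Psi_\lambda=x+\tfrac{\lambda^2}2\bar g+\tfrac{\lambda^3}6m+O(\lambda^4),\qquad(D\Psi_\lambda)^{-1}=I-\tfrac{\lambda^2}2\Sigma S+O(\lambda^3).$$
Replacing $x$ by $\Psi_\lambda(x)$ changes the density only at order $\lambda^3$. The expectation in $\Gamma$ is thus $C_0+\lambda C_1+\lambda^2C_2+O(\lambda^3)$, where
$$C_0=i\nabla\hat p,\qquad C_1=-\nabla^2\hat p\,g-\hat p\,\bar g,$$
$$C_2=-\tfrac i2\nabla(A:\nabla^2\hat p)-\tfrac i2\operatorname{tr}(A\Sigma)\nabla\hat p-i(g\cdot\nabla\hat p)\bar g-\tfrac12\hat p\,m.$$
Multiplying the three factors, we get $\Gamma_0=C_0$, $\Gamma_1=C_1+\frac i2(\eta\cdot\bar g)C_0$ and
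$$\Gamma_2=C_2+\tfrac i2(\eta\cdot\bar g)C_1+\big(\tfrac i6\eta\cdot m-\tfrac18(\eta\cdot\bar g)^2\big)C_0-\tfrac12\Sigma SC_0.$$
Integration using (13) gives the stated coefficients. ∎

Let $e\perp\omega$ be a unit vector. We write $\partial_e^x$ for a spatial derivative and $\partial_eF_k=e\cdot\nabla F_k(\omega)$. Take the $(\omega,e)$ component of $\operatorname{curl}(G\mathcal A_pf_N)=0$, divide by $f_N$, and test against a fixed function in $C_c^\infty$. Comparing powers of $N$ gives $e\cdot GB_0=0$ and
$$i\,e\cdot GB_j+\partial^x_\omega(e\cdot GB_{j-1})-\partial_e^x(\omega\cdot GB_{j-1})=0,\qquad j=1,2.\tag{14}$$

**Claim:** $F_0(\eta)=-\log|\eta|+\text{const}$, and $G=e^{\chi}I$ for a smooth function $\chi$.

At $x=0$, the first condition makes $\nabla F_0(\omega)$ parallel to $\omega$, and hence equal to $-\omega$. The same condition at other points makes every $\omega$ an eigenvector of $G(x)$. This proves the claim. In particular, $B_0=-i\omega$ and $\nabla^2F_0(\omega)=-I+2\omega\omega^\top$.

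**Claim:** $F_2$ equals a constant $\kappa>0$ on the unit sphere, and $g+\nabla\chi=\kappa\Sigma g$.

Equation (14) with $j=1$ reads
$$e\cdot(g+\nabla\chi)=F_2\,e\cdot\bar g+\tfrac12(\omega\cdot\bar g)\,\partial_eF_2.\tag{15}$$
Fix $x$ with $\bar g\ne0$. Put $e_1=\bar g/|\bar g|$ and choose any unit vector $e_2\perp e_1$. Let $k_j=e_j\cdot(g+\nabla\chi)/|\bar g|$. Along $\omega=e_1\cos\vartheta+e_2\sin\vartheta$, with $e=d\omega/d\vartheta$, equation (15) implies
$$\frac d{d\vartheta}\big[(F_2-k_1)\cos^2\vartheta\big]=2k_2\cos^2\vartheta.$$
Periodicity forces $k_2=0$. The bracket is then constant and vanishes at $\vartheta=\pi/2$. So $F_2=k_1=:\kappa$ on every such circle, and therefore on the sphere. Now (15) gives $g+\nabla\chi=\kappa\Sigma g$ at every $x$.

In polar coordinates, $\kappa\,|\mathbb S^{d-1}|=\int\hat p(\eta)|\eta|^{2-d}d\eta$. For $d=2$ this equals $(2\pi)^2p(0)>0$. For $d\ge3$, the weight $|\eta|^{2-d}$ is a positive mixture of centred Gaussians, and each has positive integral against $\hat p$. Thus $\kappa>0$.

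**Claim:** $\Sigma$ is a multiple of $I$.

The field $\Sigma\nabla U=\kappa^{-1}\nabla(U+\chi)$ is a gradient, so $S$ commutes with $\Sigma$ at every point. Hence the components of $Z$ in distinct eigenspaces of $\Sigma$ are independent. If $e$ and $\omega$ were unit vectors in distinct eigenspaces, (13) would give
$$1=-e^\top\nabla^2F_0(\omega)e=\int_0^\infty\tau\,\mathbb E\big[(e\cdot Z)^2e^{-i\tau\omega\cdot Z}\big]d\tau=\kappa\,e^\top\Sigma e.$$
Exchanging $e$ and $\omega$ shows that both eigenvalues equal $1/\kappa$, a contradiction.

After a dilation and a rescaling of $G$, we may assume $\Sigma=I$. The preceding claims apply in the new coordinates, so $\nabla\chi=(\kappa-1)g$.

**Claim:** $p$ is Gaussian.

Write $g_e=e\cdot g$ and $M_{e\omega}=e^\top M\omega$. Define the linear functional
$$\mathcal T[M]=-\tfrac i6\big(3F_3\,e\cdot m[M]+\partial_eF_3\;\omega\cdot m[M]\big).$$
We have $\nabla F_2=-2\kappa\omega$, $\nabla^2F_2=\kappa(8\omega\omega^\top-2I)$ and $\partial_e(A:\nabla^2F_0)=4A_{e\omega}$. Lemma 2 therefore gives $e\cdot B_1=(1-\kappa)g_e$, $\omega\cdot B_1=-g_\omega$, and
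$$i\,e\cdot B_2=\big(2-3\kappa+\tfrac12F_4\big)g_eg_\omega+\tfrac18\partial_eF_4\,g_\omega^2-(2+\kappa)S_{e\omega}+\mathcal T[A].$$
After division by $e^\chi$, the two derivative terms in (14) with $j=2$ add up to
$$(2-\kappa)S_{e\omega}+(\kappa-1)(2-\kappa)g_eg_\omega.$$
Thus (14) becomes
$$\mathcal Q[gg^\top]=2\kappa S_{e\omega}+\mathcal T[S],\tag{16}$$
where
$$\mathcal Q[M]=\big(\tfrac12F_4-\kappa^2\big)M_{e\omega}+\tfrac18\partial_eF_4\,M_{\omega\omega}+\mathcal T[M].$$

The right side of (16) is bounded in $x$. The map $\nabla U$ is onto, since $U(x)-v\cdot x$ attains its minimum for every $v$. So the quadratic form $g\mapsto\mathcal Q[gg^\top]$ is bounded on $\mathbb R^d$, which forces $\mathcal Q=0$ on symmetric matrices.

It follows that $\mathcal T[S]=-2\kappa S_{e\omega}$. Substitute this into $\mathcal Q[S]=0$ and put $\tilde F=F_4-2\kappa^2-4\kappa$ on the sphere. For every $x$ and all orthonormal $\omega,e$,
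$$4\tilde F\,S_{e\omega}+\partial_e\tilde F\,S_{\omega\omega}=0.\tag{17}$$

We next show that $\tilde F\not\equiv0$. Otherwise, $\mathcal Q=0$ says that $\mathcal T[M]=-2\kappa M_{e\omega}$ for all symmetric $M$. Let $\mu(\omega)=\mathbb E(\omega\cdot Z)^3$. Taking $M=\omega\omega^\top$ gives $\partial_e(F_3\mu)=0$. So $F_3\mu$ is constant on the sphere, and the constant is zero because the odd function $\mu$ has a zero. Either the cubic $\mu$ vanishes identically, so that all third moments vanish, or $F_3$ vanishes on a dense set and hence everywhere. In both cases $\mathcal T=0$, contradicting $\kappa>0$.

If a symmetric matrix $M$ satisfies (17) in place of $S$, multiplication by $M_{\omega\omega}$ shows that $\tilde FM_{\omega\omega}^2$ is constant on the sphere. By linearity this applies to $\bar S=\int S\,p=\int gg^\top p$, which is positive definite. Since $\tilde F\not\equiv0$, it follows that $\tilde F$ vanishes nowhere.

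It also applies to $M=S(x)-c(x)\bar S$, where we choose $c(x)$ so that $M_{\omega\omega}=0$ for one fixed $\omega$. The constant is then zero, so $M=0$. Hence $\nabla^2U=c(x)\bar S$.

In coordinates diagonalizing $\bar S$, for $i\ne j$ we have $\bar S_{ii}\,\partial_jc=\partial_i(\partial_i\partial_jU)=0$. As $d\ge2$, the function $c$ is constant, and $p$ is Gaussian.

Finally, $p=\mathcal N(0,I)$ gives $\kappa=\int_0^\infty\tau e^{-\tau^2/2}d\tau=1$, so $\chi$ is constant. Undoing the affine changes of variables proves (b). ∎

### A.4 Proof of Theorem 3

**(i)** By the second claim of A.1, $R_{0,t}$ and $\bar\phi_t$ agree to second order at $t=0$. Since $w_0=-\nabla L$,
$$\partial_t^2R_{0,t}|_{t=0}=\partial_tw_t|_{t=0}+\tfrac12\nabla|\nabla L|^2.$$
It suffices to compute the curl of the left side.

Because $X_0\sim\gamma$, Tweedie's identity gives $u_s^{0,t}(z)=\big(z+(1-s)\nabla\log\rho_s(z)\big)/s$ for $0<s<1$, where $\rho_s$ is the density of $Y_s$. This field is a gradient. The rescaled flow $y_s=\Phi_s^{0,t}/c_s$ therefore solves $\partial_sy_s=v_s^t(y_s)$ for the gradient field
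$$v_s^t(y)=\big(u_s^{0,t}(c_sy)-\dot c_sy\big)/c_s.$$
Here $v_s^0=0$ and $y_1=R_{0,t}$. By (11) and (12), $\partial_tv_s^t|_{t=0}=-\dot r\,\partial_r\nabla\mathcal M_rL$. Hence $\partial_ty_s|_{t=0}=-\nabla\mathcal M_rL$. Differentiating the ODE twice in $t$ gives
$$\partial_t^2R_{0,t}|_{t=0}=\int_0^1\partial_t^2v_s^t|_{t=0}\,ds+2\int_0^1(\partial_r\nabla^2\mathcal M_rL)\,\nabla\mathcal M_rL\,dr.$$
The first term is a gradient. The identity $\operatorname{curl}(\nabla^2f\,\nabla q)=[\nabla^2f,\nabla^2q]$ now yields (7).

**(ii)** Suppose first that $p_0$ is not an isotropic Gaussian. Theorem 2 gives $\ell$ with $\operatorname{curl}\mathcal A_{p_0}[\Delta_{p_0}\ell]\ne0$. Since $w_0$ is linear in the loss, its curl vanishes for at most one $\epsilon$. Continuity in $t$ finishes this case.

Otherwise, reduce to $p_0=\gamma$ by translation and dilation. For $\ell_0=\frac12(x_1x_2-1)^2$, the only nonzero block of $\nabla^2\mathcal M_r\ell_0$ is $r^2H_2+r^4H_4$, where
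$$H_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad H_4=\begin{pmatrix}x_2^2-1&2x_1x_2\\2x_1x_2&x_1^2-1\end{pmatrix}.$$
Thus $\Omega_{\ell_0}=\frac23[H_4,H_2]$, whose $(1,2)$ entry is $\frac23(x_1^2-x_2^2)$.

Let $\ell=\zeta_R\ell_0$ for a smooth cutoff at radius $R$. We have $\nabla^2\mathcal M_r\ell=r^2\mathcal M_r\nabla^2\ell$ and $\partial_r\nabla^2\mathcal M_r\ell=-r\mathcal M_r\nabla^2\Delta_\gamma\ell$. Dominated convergence gives $\Omega_\ell\to\Omega_{\ell_0}$ pointwise as $R\to\infty$. Fix $R$ with $\Omega_\ell\ne0$. At a suitable point, one entry of $\Omega_{L+\epsilon\ell}$ is a quadratic polynomial in $\epsilon$ with nonzero leading coefficient. It has at most two roots, and (i) applies to every other $\epsilon$. ∎

### A.5 Proof of Theorem 4

**(i)** The map $\phi_t(x)=x_*+e^{-tH}(x-x_*)$ is affine. Equivariance therefore gives $R_{t,t+h}=\phi_t\circ R_{0,h}\circ\phi_{-t}$, and the formula for $\hat x_k$ follows by induction.

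Differentiating in $h$ gives $w_t\circ\phi_t=e^{-tH}w_0$. Also $\nabla L\circ\phi_t=e^{-tH}\nabla L$. Hence $\phi_t\circ e^{tJ}$ solves the ODE defining $\bar\phi_t$. Both $Q_h$ and $e^{tJ}=\phi_{-t}\circ\bar\phi_t$ preserve $p_0$.

By Poincaré recurrence, almost every $x$ has a sequence $k_j\to\infty$ with $Q_h^{k_j}x\to x$. Since $\phi_t\to\phi_\infty$ locally uniformly,
$$\hat x_{k_j}\to x_*+Px,\qquad\hat x_{k_j+1}\to x_*+PQ_hx.$$
If the trajectory converges, its limit is therefore $\phi_\infty(x)$, and $PQ_hx=Px$. For the limit flow, apply recurrence to $e^J$ and shift by an arbitrary time $t$. Convergence then forces $Pe^{tJ}x=Px$ for all $t$, so $PJ(x)=0$.

**(ii)** Let $E=e^{-hH}$. By (2), $Q_h=E^{-1}R$, where the matrix $R$ has positive eigenvalues and satisfies $R^2=E\Sigma E\Sigma^{-1}$. Differentiating at $h=0$ gives the formula for $J$. Since $PE=P$ and $R+I$ is invertible,
$$PQ_h=P\iff PR^2=P\iff P\Sigma(E-I)=0\iff P\Sigma H=0.$$
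Likewise, $PJ=0$ if and only if $P\Sigma H=0$. This condition says that $\Sigma$ preserves $\operatorname{ran}H$, or equivalently $\ker H$.

If the condition holds, the orbits of $Q_h$ and $e^{tJ}$ have constant $P$-component. They are bounded, because both linear maps preserve $x^\top\Sigma^{-1}x$. The generated weights then converge to $\phi_\infty(x)$. If the condition fails, (i) applies outside a proper subspace.

**(iii)** The matrix $J$ is skew-adjoint for the inner product defined by $\Sigma^{-1}$. So the time averages of $e^{tJ}$ converge to $I-\Pi$, where $\Pi$ is the orthogonal projection onto $\mathcal V=\operatorname{ran}J$ for that inner product. Moreover,
$$\mathbb E|\bar\phi_t(X)-\phi_t(X)|^2=2\operatorname{tr}\big(P(I-e^{tJ})\Sigma P\big)+o(1).$$
The time average therefore converges to $2\operatorname{tr}(P\Pi\Sigma P)=2\,\mathbb E|P\Pi X|^2$.

By hypothesis, $Jx=0$ if and only if $Hx=H\Sigma^{-1}x=0$. These equations have total rank $2n$. Hence $\mathcal V=\operatorname{ran}H\oplus\Sigma\operatorname{ran}H$, and $P$ restricts on $\mathcal V$ to a Euclidean orthogonal projection of rank $n$.

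The vector $\Pi X$ has density proportional to $e^{-x^\top\Sigma^{-1}x/2}$ on $\mathcal V$. Its covariance there has eigenvalues between $\lambda_{\min}(\Sigma)$ and $\lambda_{\max}(\Sigma)$, which proves the bounds. ∎

### A.6 Proof of Proposition 1

The field $w_0$ is linear in $L$. If $L$ depends on a single coordinate, the construction factorizes, and the one-dimensional continuity equation gives $w_0=-\nabla L$. It remains to treat $L=x_ix_j$ with $i\ne j$.

Let $\psi=-\varrho'/\varrho$. In the coordinates $y_k=x_k/a_k$,
$$\Delta_{p_0}L=-\frac{a_j}{a_i}\psi(y_i)\,y_j-\frac{a_i}{a_j}\,y_i\,\psi(y_j).$$
The conditional laws in (10) are products. The flow $\Psi_\lambda$ acts by the same odd map on each coordinate.

Consider $f=q_1(y_i)q_2(y_j)$ with $q_1,q_2$ odd. Only components $i$ and $j$ of $\mathcal Af$ can be nonzero. Component $i$ vanishes when $y_j=0$, and component $j$ vanishes when $y_i=0$. Let $\langle\cdot\rangle_\lambda$ denote expectation under the density proportional to $\varrho(\zeta)\varrho(\lambda\zeta)$. In one dimension, at $z=0$,
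$$\operatorname{Cov}(X_0,q_1(X_1)\mid X_1+\lambda X_0=z)=-\langle\zeta q_1(\lambda\zeta)\rangle_\lambda,$$
$$\partial_z\,\mathbb E[q_2(X_1)\mid X_1+\lambda X_0=z]=\lambda^{-1}\langle q_2(\lambda\zeta)\psi(\zeta)\rangle_\lambda.$$
When we differentiate component $i$ of (10) in $y_j$ at the origin, the two factors $\Psi_\lambda'(0)$ cancel. Returning to the $x$ coordinates gives (8), with
$$\theta_1=\int_0^\infty\langle\zeta\psi(\lambda\zeta)\rangle_\lambda\langle\zeta\psi(\zeta)\rangle_\lambda\,d\lambda,\qquad\theta_2=\int_0^\infty\langle\zeta^2\rangle_\lambda\langle\psi(\lambda\zeta)\psi(\zeta)\rangle_\lambda\,d\lambda.$$
For a Gaussian, both integrands equal $\lambda/(1+\lambda^2)^2$, so both integrals equal $\frac12$.

The substitution $\lambda\mapsto1/\lambda$ shows that each integral is twice its part over $[0,1]$. Now let $\varrho$ be the smoothed uniform density, which is even, unimodal and at most $\frac12$. Put $n_k(\lambda)=\int\zeta^k\varrho(\zeta)\varrho(\lambda\zeta)\,d\zeta$. The functions $n_0$ and $n_2$ are nonincreasing. Evaluating them at $\lambda=0$ and $\lambda=1$ shows that $n_0\to\frac12$ and $n_2\to\frac16$ uniformly on $[0,1]$ as $\varepsilon\to0$.

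We have $\langle\zeta\psi(\lambda\zeta)\rangle_\lambda=-n_0'/n_0$ and $0\le\langle\zeta\psi(\zeta)\rangle_\lambda\le1/(2n_0)$. Therefore
$$0\le\theta_1\le\frac{n_0(0)-n_0(1)}{n_0(1)^2}\to0.$$
Next,
$$\theta_2=2\int_0^1\frac{n_2}{n_0^2}\int\varrho'(\zeta)\varrho'(\lambda\zeta)\,d\zeta\,d\lambda.$$
The inner integrand is nonnegative, and $n_2/n_0^2\to\frac23$ uniformly. Integrating first in $\lambda$ and then by parts gives
$$\int_0^1\!\!\int\varrho'(\zeta)\varrho'(\lambda\zeta)\,d\zeta\,d\lambda=\int\frac{(\varrho(\zeta)-\varrho(0))^2}{2\zeta^2}\,d\zeta\longrightarrow\int_{|\zeta|>1}\frac{d\zeta}{8\zeta^2}=\frac14.$$
The limit is justified because $\varrho'\to0$ uniformly on $[-\frac12,\frac12]$, while the integrand is at most $1/(8\zeta^2)$ elsewhere. Hence $\theta_2\to2\cdot\frac23\cdot\frac14=\frac13$. ∎
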